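\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,cite,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}

\newcommand{\F}{\mathbb{F}_q}
\newcommand{\ket}[1]{|#1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Dec}{Dec}

\title{Two Bases, One Scheme: A Short Achievability Proof for Quantum $X$-Secure $B$-Byzantine $E$-Eavesdropped $U$-Unresponsive $T$-Colluding Symmetric PIR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nomeir, Aytekin and Ulukus gave achievable rates for quantum symmetric private information retrieval (QSPIR) from $N$ servers with $X$-secure storage, when $T$ servers collude, $B$ are Byzantine, $U$ are unresponsive, and a passive eavesdropper taps $E$ uplinks and $E$ possibly different downlinks. Their proof has four regimes and rests on the $N$-sum box. We give a short, self-contained proof in the same model, in which the user follows the protocol and the faulty servers and tapped links are unknown but fixed. One scheme covers every regime of all three of their theorems. With $m=\max\{X,B\}+\max\{E+B,T\}$ and $d=2B+U$, and provided that $N>m+d$, it has rate
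\[
\tfrac1N\max\big\{N-m-d,\ \min\{2(N-m-d),\,N-2d\}\big\},
\]
which is never below theirs. We do not claim that this rate is optimal.

The user applies a classical decoder in each of two bases. The first outcome is certain, so obtaining it does not disturb the second. Symmetric privacy and eavesdropper security both follow from one observation about the masking symbols. The Byzantine servers may apply any joint quantum operation, yet the proof needs neither the stabilizer formalism nor an expansion of errors into Pauli operators.
\end{abstract}

\section{Introduction}

\subsection{Problem Introduction and Our Contributions}
In quantum private information retrieval (QPIR) \cite{qpir,qtpir}, a user sends classical queries to entangled servers and recovers one message from the quantum systems they return, while hiding which message it wants. The symmetric version, QSPIR, also hides the other messages from the user. Nomeir, Aytekin and Ulukus \cite{alliance} studied QSPIR with Byzantine servers that can do three kinds of harm: corrupt the retrieval, leak other messages to the user, and forward what they know to an eavesdropper. Their main result, \cite[Thm.~3]{alliance}, gives rates that withstand all three, together with collusion, unresponsive servers and a storage security constraint.

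The proof in \cite{alliance} distinguishes four parameter regimes. It imports feasibility theorems for the $N$-sum box \cite{nsumbox}, adds precoding and dummy symbols against the eavesdropper, and corrects errors by analyzing submatrices of an inverse Cauchy--Vandermonde matrix. It treats Pauli attacks and refers to a companion paper for general ones.

We prove the theorem, with equal or higher rates, from three observations.
\begin{enumerate}
\item \emph{One state serves all regimes.} The servers share the uniform superposition of a Reed--Solomon code whose dimension is that of the classical interference. One classical answer is encoded as a shift and a second, possibly carrying fewer message symbols, as a phase.
\item \emph{Decoding is classical in each basis.} In both the computational and the Fourier basis, the honest qudits display a valid classical answer, whatever happens to the other qudits. Each decoder therefore succeeds with certainty, and the two can be run in succession.
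\item \emph{A server's mask is redundant.} It is determined by the server's message shares, query and prescribed answer. This reduces both secrecy conditions to counting evaluations of independent random polynomials.
\end{enumerate}
The tools are Lagrange interpolation, orthogonality of characters, and two elementary facts about quantum states. No result on PIR or quantum codes is invoked.

\subsection{Related Work}
PIR was introduced in \cite{chor}, and the capacity of classical symmetric PIR was found in \cite{spir}. The classical layer of our scheme is not new. It is the cross subspace alignment (CSA) code of Jia, Sun and Jafar \cite{csa}, built from Shamir shares \cite{shamir}, with the redundancy that Jia and Jafar \cite{jiajafar} use against Byzantine and unresponsive servers. Masking answers with a random codeword is standard in symmetric PIR; see, e.g., \cite{wangskoglund}. Our secrecy argument is a simulation argument of the kind used for re-randomized products of shares in secure computation \cite{bgw}.

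The closest quantum construction is that of Lu and Jafar \cite{lujafar}. They place two CSA instances in the shifts and phases of a Calderbank--Shor--Steane (CSS) code \cite{calderbankshor,steane}, as we do, and they already dispense with the $N$-sum box. Their correctness proof uses syndrome measurement and a lemma that reduces arbitrary errors to Pauli errors. They do not treat symmetric privacy or eavesdroppers. Our rate expression is the one known for that less demanding problem \cite{lujafar,qbyz}, with $X$ and $T$ replaced by $\max\{X,B\}$ and $\max\{E+B,T\}$. The principle that classical decoding in two conjugate bases suffices goes back to Steane \cite{steane}; see \cite{nakata} for a general form. We need only an easy case of it, because the information to be recovered is classical.

Hayashi and Song \cite{hayashisong} treat QSPIR with colluding and unresponsive servers through span programs. For $B=U=0$, our rate is the one stated in \cite{qeaves}. The improvement of the Byzantine penalty from $3B$ to $2B$ is due to the authors of \cite{alliance} themselves. In \cite{followup} they obtain it classically for $X=T=B$ and state quantum versions as corollaries. Those corollaries are not our subject: for some parameters with $m<N/2$ they state rates above ours, and we make no claim about those rates.

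\section{Problem Formulation}\label{sec:model}
We use the model of \cite{alliance}. The messages $W_1,\dots,W_K$ are independent and uniform on $\F^L$. The desired index $\theta$ is uniform on $[K]=\{1,\dots,K\}$ and independent of them. A set in a subscript denotes a tuple, and $I(\cdot\,;\cdot)$ denotes classical or quantum mutual information.

Server $n\in[N]$ stores $S_n$, a randomized encoding of the messages. It receives a query $Q_n$, which the user generates from $\theta$ and private randomness as the protocol prescribes. Storage security and user privacy require
\begin{align}
I(W_{[K]};S_{\mathcal X})&=0 \quad\text{for all } \mathcal X\subseteq[N],\ |\mathcal X|\le X, \label{eq:storage}\\
I(\theta;Q_{\mathcal T})&=0 \quad\text{for all } \mathcal T\subseteq[N],\ |\mathcal T|\le T. \label{eq:user}
\end{align}

The servers share a fixed entangled state. An honest server applies to its part an operation determined by $(S_n,Q_n)$ and sends the resulting system $\mathcal A_n$. The servers in a Byzantine set $\mathcal B$, $|\mathcal B|\le B$, instead produce $\mathcal A_{\mathcal B}$ by an arbitrary joint quantum operation on their parts, which may depend on $(S_{\mathcal B},Q_{\mathcal B})$. Their own randomness and ancillas are absorbed into this operation. The systems of an unresponsive set $\mathcal U$, $|\mathcal U|\le U$, do not arrive. The user sees which systems are missing, is not told $\mathcal B$, and must recover $W_\theta$ from $\mathcal A_{[N]\setminus\mathcal U}$ with probability one.

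For every Byzantine operation, symmetric privacy and eavesdropper security require
\begin{align}
I(W_{[K]\setminus\theta};\mathcal A_{[N]},Q_{[N]})&=0, \label{eq:sym}\\
I(W_{[K]},\theta;Q_{\mathcal E_1},\mathcal A_{\mathcal E_2})&=0 \quad\text{for all } \mathcal E_1,\mathcal E_2\subseteq[N],\ |\mathcal E_1|,|\mathcal E_2|\le E. \label{eq:eve}
\end{align}
This eavesdropper is called \emph{dynamic}; a \emph{static} one has $\mathcal E_1=\mathcal E_2$. It is passive, meaning that it enters the model only through \eqref{eq:eve}. All the sets above are arbitrary, but do not depend on the random variables of the scheme.

The rate of a scheme is $L/\log_q\dim(\mathcal A_1\otimes\cdots\otimes\mathcal A_N)$, with the missing systems counted. A rate is \emph{achievable} if some scheme meeting all these requirements has at least that rate.

\begin{remark}
The formulation in \cite{alliance} also offers common randomness $Z'$, which the Byzantine servers may read. We do not use it, so it may be taken to be constant. As in the Byzantine scheme of \cite[Sec.~6.1]{alliance}, each server is given two masking symbols of its own, and we count them as part of $S_n$. Like the entangled state, they serve for one retrieval.
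\end{remark}

\section{Main Results}
Throughout, let
\begin{align}
H=\max\{X,B\},\qquad M=\max\{E+B,T\},\qquad m=H+M,\qquad d=2B+U.
\end{align}

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model} with a dynamic eavesdropper, if $N>m+d$, then the rate
\begin{align}\label{eq:rate}
R^*=\frac1N\max\big\{N-m-d,\ \min\{2(N-m-d),\,N-2d\}\big\}
\end{align}
is achievable.
\end{theorem}

Theorem~\ref{thm:main} implies the three theorems of \cite{alliance}, which we state together.

\begin{theorem}[{\cite[Thms.~1--3]{alliance}}]\label{thm:source}
In the model of Section~\ref{sec:model}, let $M_0=\max\{E+B,T\}$ if the eavesdropper is dynamic and $M_0=\max\{E,T\}$ if it is static. Put
\[
\mu=H+M_0+B,\qquad \lambda=N-H-M_0-3B-U,\qquad \delta=N+E-2\mu .
\]
Then the rate $R_Q$ is achievable, where
\begin{align}\label{eq:cases}
NR_Q=\begin{cases}
2\lambda, & N-U>\mu\ge\frac N2,\ \ \delta\le0,\\[2pt]
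2\lambda-\delta, & N-U-\frac\delta2>\mu\ge\frac N2,\ \ \delta>0,\\[2pt]
N-6B-2U-E, & \mu<\frac N2,\ \ 2B+U+E<\mu,\ \ N>6B+2U+E,\\[2pt]
\lambda, & \mu<\frac N2,\ \ 2B+U+E>\mu,\ \ \lambda>0.
\end{cases}
\end{align}
\end{theorem}

\begin{remark}
The dynamic case is \cite[Thm.~3]{alliance}, whose last regime is printed with the narrower condition $\lambda>M_0$. The static case is \cite[Thm.~2]{alliance}, and the dynamic case with $B=0$ is \cite[Thm.~1]{alliance}. Our proof shows that the static rates hold against a dynamic eavesdropper as well.
\end{remark}

\begin{remark}
The rate $R^*$ can exceed $R_Q$. For $(N,X,T,B,E,U)=(17,5,4,2,2,0)$, the dynamic rate rises from $4/17$ to $8/17$, because $3B$ becomes $2B$. For $(8,2,2,0,2,1)$, it rises from $1/2$ to $3/4$, because there is no loss of $\delta$.
\end{remark}

\section{Preliminaries}

\subsection{Quantum Information Theory}
A qudit has orthonormal basis $\{\ket t:t\in\F\}$. A quantum operation is a map $\rho\mapsto\sum_j\mathtt M_j\rho\mathtt M_j^\dagger$ with $\sum_j\mathtt M_j^\dagger\mathtt M_j=\mathtt I$. A system whose state is the same for all values of a classical variable has zero mutual information with that variable. We use two further facts.

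\begin{fact}\label{fact:local}
A quantum operation on some subsystems does not change the reduced state of the others. This follows from $\sum_j\mathtt M_j^\dagger\mathtt M_j=\mathtt I$ on taking the partial trace.
\end{fact}

\begin{fact}\label{fact:certain}
A projective measurement whose outcome is certain does not change the state. Indeed, if $\mathtt P$ is a projector with $\tr(\mathtt P\rho)=1$, then $(\mathtt I-\mathtt P)\rho^{1/2}=0$, so $\mathtt P\rho\mathtt P=\rho$.
\end{fact}

\subsection{Reed--Solomon Codes and Two Bases}
Let $\mathcal P_k$ be the space of polynomials over $\F$ of degree less than $k$, with $\mathcal P_0=\{0\}$. Lagrange interpolation gives the following.

\begin{fact}\label{fact:uniform}
The values of a uniform element of $\mathcal P_k$ at $k$ or fewer distinct points are independent and uniform.
\end{fact}

For distinct $\alpha_1,\dots,\alpha_N\in\F$ and $0\le k\le N$, define
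\begin{align*}
\mathcal C_k=\{(g(\alpha_n))_{n\in[N]}:g\in\mathcal P_k\},\qquad
v_n=\prod_{j\ne n}(\alpha_n-\alpha_j)^{-1},\qquad
\langle\bm y,\bm c\rangle=\sum_{n=1}^N v_ny_nc_n .
\end{align*}
For this nondegenerate bilinear form,
\begin{align}\label{eq:dual}
\mathcal C_k^\perp=\mathcal C_{N-k}.
\end{align}
To see this, note that by Lagrange's formula $\sum_nv_ng(\alpha_n)$ is the coefficient of $x^{N-1}$ in $g\in\mathcal P_N$. This coefficient vanishes when $g$ is a product of elements of $\mathcal P_k$ and $\mathcal P_{N-k}$. Hence $\mathcal C_{N-k}\subseteq\mathcal C_k^\perp$, and the dimensions agree.

Fix a nontrivial additive character $\chi$ of $\F$. On the $n$th qudit, \emph{basis 1} is the computational basis and \emph{basis 2} is a Fourier basis:
\begin{align}
\ket y_1=\ket y,\qquad \ket y_2=q^{-1/2}\sum_{t\in\F}\chi(v_nyt)\ket t,\qquad y\in\F .
\end{align}
Both are orthonormal. For a word $\bm y$ indexed by a set of servers, $\ket{\bm y}_i$ is the tensor product of the vectors $\ket{y_n}_i$.

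\section{Achievable Scheme for QXBEUTSPIR}\label{sec:scheme}
Assume $N>m+d$. The scheme has two instances $i\in\{1,2\}$, with parameters
\begin{align}
m_1=m,\qquad m_2=\max\{m,N-m\},\qquad L_i=\max\{N-d-m_i,\,0\}.
\end{align}
Thus $L_1=N-m-d$ and $L_2=\max\{0,\min\{N-m-d,\,m-d\}\}$, so the message length $L=L_1+L_2$ equals $NR^*$. Each server sends one qudit, which gives rate $R^*$.

We may assume $q\ge N+L$, since passing to an extension field multiplies the message length and the download by the same factor. Fix distinct $\alpha_1,\dots,\alpha_N,f_1,\dots,f_L\in\F$. Partition $[L]$ into sets $\mathcal L_1,\mathcal L_2$ of sizes $L_1,L_2$, and write $\bm W_\theta(i)=(W_{\theta,\ell})_{\ell\in\mathcal L_i}$ for the two parts of the desired message.

\subsection{Storage, Queries and Classical Answers}
Let $\bm W_{\cdot,\ell}\in\F^K$ list the $\ell$th symbols of the messages, and let $\bm e_\theta\in\F^K$ be the $\theta$th unit vector. For $\ell\in[L]$ and $i\in\{1,2\}$, the storage encoder draws $\bm r_\ell\in(\mathcal P_H)^K$ and masks $h_i\in\mathcal P_{m_i}$, and the user draws $\bm z_\ell\in(\mathcal P_M)^K$. All draws are uniform and independent. Put
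\begin{align}
\bm s_\ell(x)=\bm W_{\cdot,\ell}+(x-f_\ell)\bm r_\ell(x),\qquad
\bm q_\ell(x)=\bm e_\theta+(x-f_\ell)\bm z_\ell(x).
\end{align}
The message shares, storage and query of server $n$ are
\begin{align}
\bar S_n=(\bm s_\ell(\alpha_n))_{\ell\in[L]},\qquad
S_n=(\bar S_n,h_1(\alpha_n),h_2(\alpha_n)),\qquad
Q_n=(\bm q_\ell(\alpha_n))_{\ell\in[L]} .
\end{align}
Its \emph{prescribed answer} is $A_n=(a_{1,n},a_{2,n})$, where
\begin{align}\label{eq:answer}
a_{i,n}=\sum_{\ell\in\mathcal L_i}\frac{\bm s_\ell(\alpha_n)\cdot\bm q_\ell(\alpha_n)}{\alpha_n-f_\ell}+h_i(\alpha_n).
\end{align}
We define $A_n$ by this formula for every server, honest or not, and write $\bm a_i=(a_{i,n})_{n\in[N]}$.

For $\bm w\in\F^{\mathcal L_i}$, consider the coset
\begin{align}
\mathcal D_i(\bm w)=\Big(\sum_{\ell\in\mathcal L_i}\frac{w_\ell}{\alpha_n-f_\ell}\Big)_{n\in[N]}+\mathcal C_{m_i}.
\end{align}
The polynomial $\bm s_\ell\cdot\bm q_\ell$ has degree at most $m$ and value $W_{\theta,\ell}$ at $f_\ell$. Hence $(\bm s_\ell\cdot\bm q_\ell)/(x-f_\ell)$ equals $W_{\theta,\ell}/(x-f_\ell)$ plus an element of $\mathcal P_m\subseteq\mathcal P_{m_i}$. The mask then adds a uniform element of $\mathcal P_{m_i}$. So, for every value of $W_{[K]}$, $\theta$ and all the $\bm r_\ell,\bm z_\ell$,
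\begin{align}\label{eq:coset}
(\bm a_1,\bm a_2)\ \text{ is uniform on }\ \mathcal D_1(\bm W_\theta(1))\times\mathcal D_2(\bm W_\theta(2)).
\end{align}

\subsection{Quantum Answers}
The servers share the state $q^{-m/2}\sum_{\bm c\in\mathcal C_m}\ket{\bm c}$, with server $n$ holding the $n$th qudit. An honest server applies the unitary
\begin{align}
\ket t\mapsto\chi(v_na_{2,n}t)\,\ket{t+a_{1,n}}
\end{align}
and sends its qudit. If all servers did so, the state would be
\begin{align}\label{eq:phi}
\ket\phi=q^{-m/2}\sum_{\bm c\in\mathcal C_m}\chi(\langle\bm a_2,\bm c\rangle)\,\ket{\bm a_1+\bm c}.
\end{align}
In basis 1, this state is supported on $\bm a_1+\mathcal C_m$. Its coefficient on $\ket{\bm y}_2$ is
\begin{align}
q^{-(N+m)/2}\,\chi(-\langle\bm y,\bm a_1\rangle)\sum_{\bm c\in\mathcal C_m}\chi(\langle\bm a_2-\bm y,\bm c\rangle).
\end{align}
By orthogonality of characters and \eqref{eq:dual}, this vanishes unless $\bm y\in\bm a_2+\mathcal C_{N-m}$. Since $m=m_1$ and $N-m\le m_2$, we conclude from \eqref{eq:coset} that, for $i=1,2$,
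\begin{align}\label{eq:support}
\text{measuring $\ket\phi$ in basis $i$ always yields a word of }\mathcal D_i(\bm W_\theta(i)).
\end{align}

\section{Decoding the Byzantine Errors}
Fix the set $\mathcal U$, which the user knows. Say that a word $\bm y\in\F^{[N]\setminus\mathcal U}$ \emph{fits} $\bm w$ in instance $i$ if it agrees with some word of $\mathcal D_i(\bm w)$ in all but at most $B$ of its coordinates.

\begin{lemma}\label{lem:unique}
In each instance, a word fits at most one $\bm w$.
\end{lemma}

\begin{proof}
If $L_i=0$, there is only one $\bm w$. Otherwise, suppose that a word fits both $\bm w$ and $\bm w'$. Then, for some $g\in\mathcal P_{m_i}$, the function
\[
\sum_{\ell\in\mathcal L_i}\frac{w_\ell-w'_\ell}{x-f_\ell}+g(x)
\]
vanishes at $N-U-2B=L_i+m_i$ or more of the points $\alpha_n$. Multiplying by $\prod_{\ell\in\mathcal L_i}(x-f_\ell)$ gives a polynomial of degree less than $L_i+m_i$, which must therefore be zero. Its value at $f_\ell$ is $w_\ell-w'_\ell$ times a nonzero constant, so $\bm w=\bm w'$.
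\end{proof}

Let $\Dec_i(\bm y)$ be the $\bm w$ that $\bm y$ fits in instance $i$, or $\bm 0$ if there is none. On the received qudits, let $\mathtt P_i(\bm w)$ be the projector onto
\begin{align}
\operatorname{span}\{\ket{\bm y}_i:\Dec_i(\bm y)=\bm w\}.
\end{align}
The user performs the projective measurement $\{\mathtt P_1(\bm w)\}_{\bm w}$ and then $\{\mathtt P_2(\bm w)\}_{\bm w}$. Each of these measures only the decoded value, not the word $\bm y$ itself.

\begin{lemma}\label{lem:correct}
For every Byzantine operation, the two outcomes are $\bm W_\theta(1)$ and $\bm W_\theta(2)$ with probability one.
\end{lemma}

\begin{proof}
Fix all classical variables of the scheme. Let $\rho$ be the received state, and let $\mathcal G=[N]\setminus(\mathcal B\cup\mathcal U)$. The preparations of $\rho$ and $\ket\phi$ differ only in what is done to qudits outside $\mathcal G$. By Fact~\ref{fact:local}, the two have the same reduced state on $\mathcal G$.

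Suppose that $\rho$ were measured qudit by qudit in basis $i$. By \eqref{eq:support}, the resulting word would agree on $\mathcal G$ with a word of $\mathcal D_i(\bm W_\theta(i))$. It has at most $B$ other coordinates, so it would fit $\bm W_\theta(i)$. By Lemma~\ref{lem:unique}, this says that
\[
\tr\big(\mathtt P_i(\bm W_\theta(i))\,\rho\big)=1,\qquad i=1,2 .
\]
The user's first measurement thus returns $\bm W_\theta(1)$ and, by Fact~\ref{fact:certain}, leaves $\rho$ unchanged. The second then returns $\bm W_\theta(2)$.
\end{proof}

\section{Proofs}
It remains to verify \eqref{eq:storage}--\eqref{eq:eve} and to compare the rates. We start with the classical variables.

\begin{lemma}\label{lem:classical}
Condition on any value of $(W_{[K]},\theta)$. Then $\bar S_{[N]}$, $Q_{[N]}$ and $A_{[N]}$ are mutually independent. Moreover, $\bar S_{\mathcal J}$ is uniform if $|\mathcal J|\le H$, and $Q_{\mathcal J}$ and $A_{\mathcal J}$ are uniform if $|\mathcal J|\le M$. In particular, \eqref{eq:storage} and \eqref{eq:user} hold.
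\end{lemma}

\begin{proof}
The shares are functions of the $\bm r_\ell$, and the queries are functions of the $\bm z_\ell$. By \eqref{eq:coset}, the conditional law of $A_{[N]}$ is the same for all values of the $\bm r_\ell$ and $\bm z_\ell$. This proves independence. Uniformity follows from Fact~\ref{fact:uniform}, using $\alpha_n\ne f_\ell$ for the shares and queries, and using \eqref{eq:coset} and $M\le m_i$ for the answers. Finally, $X\le H$, $T\le M$, and the masks are independent of the messages and shares. This gives \eqref{eq:storage} and \eqref{eq:user}.
\end{proof}

The next lemma removes both the masks and the quantum systems from the secrecy analysis.

\begin{lemma}\label{lem:view}
Fix a Byzantine strategy and a set $\mathcal J\supseteq\mathcal B$. Given all classical variables of the scheme, the state of $\mathcal A_{\mathcal J}$ is a function of $(\bar S_{\mathcal B},Q_{\mathcal B},A_{\mathcal J})$ alone.
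\end{lemma}

\begin{proof}
The initial state is fixed, and operations outside $\mathcal J$ are irrelevant by Fact~\ref{fact:local}. The operation of an honest server $n\in\mathcal J$ is determined by $A_n$. The Byzantine operation is determined by $\bar S_{\mathcal B}$, $Q_{\mathcal B}$ and the masks $h_i(\alpha_n)$ with $n\in\mathcal B$. By \eqref{eq:answer}, each such mask is itself a function of $(\bar S_n,Q_n,A_n)$.
\end{proof}

\begin{lemma}\label{lem:secrecy}
For every Byzantine strategy, the scheme satisfies symmetric privacy \eqref{eq:sym} and security against a dynamic eavesdropper \eqref{eq:eve}.
\end{lemma}

\begin{proof}
Condition on a value of $(W_{[K]},\theta)$.

For the user, apply Lemma~\ref{lem:view} with $\mathcal J=[N]$. The joint state of $(\mathcal A_{[N]},Q_{[N]})$ is determined by the law of
\[
(\bar S_{\mathcal B},\ Q_{[N]},\ A_{[N]}).
\]
By Lemma~\ref{lem:classical}, the three entries are independent, and the first is uniform because $B\le H$. The law of the second depends only on $\theta$. By \eqref{eq:coset}, the law of the third depends only on $W_\theta$. The state therefore depends only on $(\theta,W_\theta)$, a pair that is independent of $W_{[K]\setminus\theta}$. This proves \eqref{eq:sym}, even with $(\theta,W_\theta)$ added to the user's view.

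For the eavesdropper, apply Lemma~\ref{lem:view} with $\mathcal J=\mathcal E_2\cup\mathcal B$. The joint state of $(Q_{\mathcal E_1},\mathcal A_{\mathcal E_2})$ is determined by the law of
\[
(\bar S_{\mathcal B},\ Q_{\mathcal E_1\cup\mathcal B},\ A_{\mathcal E_2\cup\mathcal B}).
\]
Since $B\le H$ and $E+B\le M$, Lemma~\ref{lem:classical} shows that this triple is uniform. The state is thus the same for every $(W_{[K]},\theta)$, which proves \eqref{eq:eve}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The scheme of Section~\ref{sec:scheme} has rate $R^*$. It is correct by Lemma~\ref{lem:correct}, and it satisfies \eqref{eq:storage}--\eqref{eq:eve} by Lemmas~\ref{lem:classical} and~\ref{lem:secrecy}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:source}]
For either choice of $M_0$ we have $M_0+B\ge M$. Hence $\mu\ge m$ and $\lambda=N-\mu-d\le N-m-d$. In the first two regimes of \eqref{eq:cases}, $2\mu\ge N$ gives $NR_Q\le2\lambda\le N-2d$. In the third, $2\mu<N$ gives $NR_Q\le N-2d<2\lambda$. In the fourth, $NR_Q=\lambda$. So in every regime
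\[
NR_Q\le\max\big\{\lambda,\ \min\{2\lambda,\,N-2d\}\big\}.
\]
If $R_Q\le0$, there is nothing to prove. Otherwise $\lambda>0$, so $N>m+d$, and Theorem~\ref{thm:main} gives a scheme of rate $R^*\ge R_Q$. This scheme is secure against a dynamic eavesdropper, and hence against a static one.
\end{proof}

\end{document}
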